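\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{known}{Theorem}
\renewcommand{\theknown}{\Alph{known}}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\pos}{\operatorname{Span}_+}
\newcommand{\rank}{\operatorname{Rank}}
\newcommand{\range}{\operatorname{Range}}
\newcommand{\oms}{\Omega_{s+}}
\newcommand{\Kfix}{K_s^{\mathrm{fix}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{Controllability of a Linear System with Nonnegative Sparse Controls in Nearly Optimal Extra Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper bounds the time needed to control a discrete-time linear system with $N$ states when every input vector is nonnegative and has at most $s$ nonzero entries. Joseph characterized controllability of such a system by three algebraic conditions, with no bound on the time. We prove that, under the same conditions, every state transfer is possible in $K_++O((N/s)\log^4(2N))$ steps, where $K_+$ is the number of steps needed with nonnegative inputs and no sparsity constraint. The bound on the extra time does not involve $K_+$, the number of inputs, or the entries of the system matrices. For every $K_+\geq3$ and $s\leq N/4$, it is optimal in the worst case up to the logarithmic factor. We also characterize the systems for which the active inputs can be fixed before the initial and final states are known, and we prove the same time bound for them. Recognizing these systems is NP-hard. The proof combines Lewis weights with a random stretching of time.
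\end{abstract}

\section{Introduction}
A controllability test says whether every state transfer is possible, and a controllability index says how long the transfers take. For a linear system with unconstrained inputs, the Cayley--Hamilton theorem links the two: a controllable system with $N$ states can be steered in $N$ steps. This link is lost when the inputs must be nonnegative. A planar rotation through a small angle $\theta$, driven by one nonnegative input, is controllable but needs about $\pi/\theta$ steps. In this paper, the inputs are both nonnegative and sparse. Since no bound in terms of the dimension alone is possible, we ask how many steps sparsity adds to the time that nonnegativity already requires.

\subsection{Motivation}
Thrusters, dosing pumps and heaters act in one direction only. When many such devices share a power supply or a communication channel, only a few can be active at once. Two questions then arise. The first is whether taking turns multiplies the duration of a maneuver or only adds a delay. The difference is large for slow or finely sampled systems, where a maneuver already takes many steps. The second is whether the turns can be assigned once, at the design stage, or must be recomputed for each target.

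\subsection{Related work}
We review the work on each constraint, then on their combination, and finally the sources of our tools.

\subsubsection{Sparsity constraint}
Joseph and Murthy~\cite{JM} characterized controllability with sparse inputs of arbitrary sign and showed that $N$ steps suffice. In that setting, the active inputs can always be chosen independently of the initial and final states. Such actuator schedules are constructed in~\cite{BJT,KSJM}, and~\cite{survey} is a recent survey. These results rest on rank arguments, which do not detect positive spanning.

\subsubsection{Nonnegativity constraint}
Controllability with nonnegative inputs in discrete time was characterized by Evans and Murthy~\cite{EM} for one input and by Son~\cite{Son} for several. More general convex constraints are treated in~\cite{KC}. Reachability in continuous time under conic constraints, including sparsity, is studied in~\cite{PTZ}.

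\subsubsection{Both constraints}
The closest work is that of Joseph~\cite{J}, whose main theorem is recalled as Theorem~\ref{thm:joseph}. It gives no bound on the number of steps, and it lets the active inputs depend on the states. For nonsingular dynamics, one can apply B\'ar\'any's colorful Carath\'eodory theorem~\cite{Bar} to $N$ consecutive time windows. This shows that sparsity multiplies the time by at most $N$. We are not aware of an earlier additive bound.

\subsubsection{Tools}
We use the weights of Lewis~\cite{Lew}. Their monotonicity and the analysis of sampling by them follow Cohen and Peng~\cite{CP}; sampling for sums of positive parts appears in~\cite{MMR}. Our balancing step is a constrained version of the scaling arguments of Lewis and Forster~\cite{For}, which are used for colorful selection in~\cite{FD}. Comparing a shift-invariant family with its translates is familiar from inequalities for exponential sums~\cite{BE}. Random delays are a standard way to reduce congestion~\cite{LMR}.

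\subsection{Our contributions}
We strengthen the main theorem of~\cite{J} without adding any hypothesis. Under its three conditions, sparsity costs at most $O((N/s)\log^4(2N))$ extra steps. It also costs at most $2q(\lceil N/s\rceil-1)$ extra steps, where $q$ is the degree of the minimal polynomial of the state-transition matrix (Theorem~\ref{thm:main}). Next, we find the exact sparsity level at which a state-independent schedule exists, and we show that the first bound holds for such schedules too (Theorem~\ref{thm:fixed}). Finally, we show that order $N/s$ extra steps can be necessary when $s\leq N/4$ (Theorem~\ref{thm:lower}).

\begin{table}[h]
\caption{Notation}
\centering
\normalsize
\begin{tabular}{|r|l|}
\hline
$\|\cdot\|$, $\|\cdot\|_0$ & Euclidean norm, number of nonzero entries\\
$\geq$, $\succeq$ & Entrywise order, positive semidefinite order\\
$(x)_+$ & $\max\{x,0\}$\\
$B_{\cS}$ & Columns of $B$ with indices in $\cS$\\
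$\pos\{\cdot\}$ & Nonnegative combinations of the given vectors or columns\\
$\mathcal{X}+\mathcal{Y}$ & Minkowski sum of sets\\
\hline
\end{tabular}
\end{table}

\section{Nonnegative Sparse Controllability Indices}
Let $A\in\R^{N\times N}$ and $B\in\R^{N\times m}$, and let $s\geq1$ be an integer. The system $(A,B)$ and its admissible inputs are
\begin{equation}\label{eq:sys}
x_k=Ax_{k-1}+Bu_k,\qquad u_k\in\oms\triangleq\{u\in\R^m:u\geq0,\ \|u\|_0\leq s\}.
\end{equation}
It is \emph{nonnegative $s$-sparse controllable} if such inputs can take any state to any other in finitely many steps. After $T$ steps,
\begin{equation}
x_T-A^Tx_0=\sum_{t=0}^{T-1}A^tBu_{T-t}.
\end{equation}
We call $t$ the \emph{lag} of the input $u_{T-t}$ and of the columns of $A^tB$. We compare three indices, with $\min\emptyset=\infty$:
\begin{align}
K_+&\triangleq\min\Big\{T:\sum_{t<T}A^t\pos\{B\}=\R^N\Big\},\\
K_s&\triangleq\min\Big\{T:\sum_{t<T}A^tB\,\oms=\R^N\Big\},\\
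\Kfix&\triangleq\min\Big\{T:\sum_{t<T}A^t\pos\{B_{\cS_t}\}=\R^N\text{ for some sets }\cS_t\text{ with }|\cS_t|\leq s\Big\}.\label{eq:fix}
\end{align}
A sequence of sets as in~\eqref{eq:fix} is a \emph{fixed $s$-sparse schedule}. Clearly, $K_+\leq K_s\leq\Kfix$. The zero input is admissible, so for each $T\geq K_s$ every transfer is possible in exactly $T$ steps.

Throughout, $d\triangleq N-\rank A$, and $q$ is the degree of the minimal polynomial of $A$.

\section{Preliminaries}
The known controllability tests use the following conditions:
\begin{enumerate}
\item[(i)] No $\lambda\in\mathbb{C}$ and nonzero $z\in\mathbb{C}^N$ satisfy $z\tr A=\lambda z\tr$ and $z\tr B=0$.
\item[(ii)] No $\lambda\geq0$ and nonzero $z\in\R^N$ satisfy $z\tr A=\lambda z\tr$ and $z\tr B\leq0$.
\item[(iii)] $s\geq d$.
\end{enumerate}

\begin{known}[Son~\cite{Son}]\label{thm:son}
The system $(A,B)$ is controllable with nonnegative inputs if and only if (i) and (ii) hold.
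\end{known}

Equivalently, (i) and (ii) hold if and only if $K_+<\infty$. Indeed, the sets reachable from zero form an increasing sequence of convex cones. If their union is $\R^N$, then one of them contains all $2N$ signed coordinate vectors.

\begin{known}[Joseph~\cite{J}]\label{thm:joseph}
The system $(A,B)$ is nonnegative $s$-sparse controllable if and only if (i), (ii) and (iii) hold.
\end{known}

We also use the following classical facts; see~\cite{Dav,Ste}.

\begin{known}\label{thm:convex}
Let $\mathcal{G}\subset\R^n$ be finite, with $n\geq1$.
\begin{enumerate}
\item[(a)] The set $\mathcal{G}$ positively spans $\R^n$ if and only if every $z\neq0$ has $z\tr g>0$ for some $g\in\mathcal{G}$.
\item[(b)] (Carath\'eodory) Each vector of $\pos\{\mathcal{G}\}$ is a positive combination of linearly independent elements of $\mathcal{G}$.
\item[(c)] (Steinitz) If $\mathcal{G}$ positively spans $\R^n$, then $|\mathcal{G}|\geq n+1$, and some subset with at most $2n$ elements positively spans $\R^n$.
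\end{enumerate}
\end{known}

\section{Time Bounds and Fixed Schedules}
Our main result is that the conditions of Theorem~\ref{thm:joseph} already force $K_s$ to be close to $K_+$. We write
\begin{equation}
\Delta(N,s)\triangleq C\,\frac{N}{s}\,\big(\log_2(2N)\big)^4,
\end{equation}
where $C$ is an absolute constant. The proofs give $C=2^{35}$, which we have not tried to reduce.

\begin{theorem}\label{thm:main}
Suppose that (i), (ii) and (iii) hold. Then $K_+<\infty$, and both of the following bounds hold:
\begin{align}
K_s&\leq K_++\Delta(N,s),\label{eq:main}\\
K_s&\leq K_++2q\,(\lceil N/s\rceil-1).\label{eq:minpoly}
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

We make a few observations.
\begin{itemize}
\item The three conditions are necessary for controllability, so the theorem covers every nonnegative $s$-sparse controllable system, including those with singular $A$. It implies the sufficiency part of Theorem~\ref{thm:joseph}, which our proof does not use.
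\item The extra time in~\eqref{eq:main} depends only on $N$ and $s$. Hence $K_s/K_+\to1$ along any sequence of systems satisfying (i)--(iii) with $K_+/\Delta(N,s)\to\infty$.
\item Bound~\eqref{eq:minpoly} is the better one when $q$ is small and, given the size of $C$, in all moderate dimensions. However, it can be of order $N^2/s$, whereas~\eqref{eq:main} is nearly linear in $N$.
\end{itemize}

The idea behind~\eqref{eq:main} is to start from a nonnegative input sequence that returns the state to zero, and to superpose weighted time shifts of it. We choose the coefficients of the shifts so that the Lewis weights of the resulting vectors have a small sum at every lag. Sampling $s$ vectors per lag then gives a positively spanning set.

The sample does not depend on the states, which leads to our second result. Define
\begin{equation}
\sigma\triangleq\min\big\{|\cS|:\pos\{B_{\cS}\}+\range A=\R^N\big\},
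\end{equation}
where the positive span of the empty set is $\{0\}$.

\begin{theorem}\label{thm:fixed}
A fixed $s$-sparse schedule exists if and only if (i) and (ii) hold and $s\geq\sigma$. In that case,
\begin{equation}
\Kfix\leq K_++\Delta(N,s).
\end{equation}
Under (i) and (ii), we have $\sigma=0$ if $d=0$, and $d+1\leq\sigma\leq2d$ if $d\geq1$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:fixed}.
\end{IEEEproof}

In particular, let $A$ be nonsingular and let (i) and (ii) hold. Then one predetermined actuator per step suffices for all transfers in $K_++O(N\log^4(2N))$ steps. The next result shows how little room is left in the bounds.

\begin{theorem}\label{thm:lower}
For all integers $N\geq2$, $K\geq3$ and $s\geq1$, there is a system with $N$ states that satisfies (i)--(iii) and has nonsingular $A$, $q\leq3$, $K_+=K$ and
\begin{equation}
K_s\geq K_++\big\lceil\lfloor N/2\rfloor/s\big\rceil-1.
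\end{equation}
Also, for all $N$ and $s$, the system $(-I,I)$ attains equality in~\eqref{eq:minpoly}.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

Thus, for $s\leq N/4$ and any prescribed $K_+\geq3$, the largest value of $K_s-K_+$ over nonnegative $s$-sparse controllable systems lies between $N/(6s)$ and $\Delta(N,s)$.

\subsection{Computational complexity}
Theorem~\ref{thm:main} needs no test beyond (i)--(iii), whose verification by eigenvector computations and linear programming is discussed in~\cite{J}. Fixed schedules are different.

\begin{cor}\label{cor:hard}
Deciding whether a fixed $s$-sparse schedule exists is NP-hard, even when $A=0$, $s=d+1$ and the entries of $B$ lie in $\{-1,0,1\}$.
\end{cor}
\begin{IEEEproof}
See Appendix~\ref{app:hard}.
\end{IEEEproof}

By Theorem~\ref{thm:fixed}, the value of $\sigma$ is needed only in the range $d<s<2d$. Our proof of the time bound is an existence proof, and we make no claim about the cost of computing the schedule.

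\subsection{Comparison with sparse controllability}
Inputs of arbitrary sign behave differently in two respects.
\begin{itemize}
\item \emph{Time:} With arbitrary signs, the total time is at most $N$~\cite{JM}. With nonnegative inputs, the total time is unbounded already for $N=2$. Theorem~\ref{thm:main} shows that the part due to sparsity is still nearly linear in $N$.
\item \emph{Schedules:} With arbitrary signs, every $s$-sparse controllable system has a state-independent schedule~\cite{JM,BJT}. With nonnegative inputs and singular $A$, no system has one at the threshold $s=d$. The required level can be $2d$, as for $A=0$ and $B=[\,I\ \ {-I}\,]$.
\end{itemize}

\section{Conclusions}
Whenever a linear system is controllable with nonnegative $s$-sparse inputs, sparsity adds at most $O((N/s)\log^4(2N))$ steps to its control time, and order $N/s$ steps can be necessary. The same bound holds for state-independent schedules whenever they exist, and we characterized when they do. We do not know whether the logarithmic factor can be removed for general $A$; by~\eqref{eq:minpoly}, it can be removed from the bound on $K_s$ when $q$ is bounded. Bounding the input energy over these short horizons is another open problem.

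\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
By Theorem~\ref{thm:son}, $K_+<\infty$. We use three lemmas. The first reduces the problem to the range of a power of $A$, and it adapts the treatment of the zero eigenvalue in~\cite{J}.

\begin{lemma}\label{lem:peel}
Let $K_+<\infty$, let $H\geq0$ be an integer, and put $\cV=\range A^H$.
\begin{enumerate}
\item[(a)] The columns of $A^{H+k}B$, $0\leq k<K_+$, positively span $\cV$, and $\dim\cV-\dim A\cV\leq N/(H+1)$.
\item[(b)] If $s\geq d$, then $B\,\oms+\range A=\R^N$.
\item[(c)] If a set $\mathcal{X}$ satisfies $\mathcal{X}+\range A=\R^N$, then $\sum_{t<H}A^t\mathcal{X}+\cV=\R^N$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:peel}.
\end{IEEEproof}

The second lemma is the core of the paper.

\begin{lemma}\label{lem:spread}
Let $1\leq n\leq N$ and $h\geq2$ be integers, and put $H=2^{h-1}$. Let $M\in\R^{n\times n}$ satisfy $n-\rank M<N/H$. Let $v_1,\ldots,v_P$, with $P\leq2N$, span $\R^n$ and sum to zero, and let $k_1,\ldots,k_P$ be any integers. Suppose that
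\begin{equation}\label{eq:budget}
sH\geq972\,Nh^3\ln(16NH).
\end{equation}
Then there is a set $\mathcal{J}\subseteq\{1,\ldots,P\}\times\{0,\ldots,4H-1\}$ such that the vectors $M^jv_p$, $(p,j)\in\mathcal{J}$, positively span $\R^n$, and each integer equals $k_p+j$ for at most $s$ pairs $(p,j)\in\mathcal{J}$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:spread}.
\end{IEEEproof}

\begin{lemma}\label{lem:erase}
Let $M\in\R^{n\times n}$ be nonsingular, with minimal polynomial of degree $q'$. Let $B'\in\R^{n\times m}$ be such that the columns of $M^kB'$, $0\leq k<K$, positively span $\R^n$. Then, for any set $\cE$ of at most $r$ integers, so do the columns of $M^tB'$ with $0\leq t<K+2q'r$ and $t\notin\cE$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:erase}.
\end{IEEEproof}

If $s\geq N$, then $K_s=K_+$ by Theorem~\ref{thm:convex}(b), and both bounds hold. It remains to treat $s<N$.

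\emph{Proof of~\eqref{eq:main}.}
For later use, we carry out the construction assuming only $K_+<\infty$ and $s\leq2N$. Put $\ell=\log_2(2N)\geq1$. Let $H=2^{h-1}$ be the least power of two with $H\geq2^{31}(N/s)\ell^4$. Then $h\geq2$ and
\begin{equation}
H<2^{32}(N/s)\ell^4\leq2^{31+5\ell}.
\end{equation}
Hence $5H\leq\Delta(N,s)$, $h\leq37\ell$ and $\ln(16NH)\leq40\ell$. Since $972\cdot37^3\cdot40<2^{31}$, condition~\eqref{eq:budget} holds.

Let $\cV=\range A^H$. We claim that there are sets $\cS_t$ with $|\cS_t|\leq s$ and
\begin{equation}\label{eq:tail}
\sum_{t=H}^{K_++5H-1}A^t\pos\{B_{\cS_t}\}=\cV.
\end{equation}
If $\cV=\{0\}$, take empty sets. Otherwise, Lemma~\ref{lem:peel}(a) and Theorem~\ref{thm:convex}(c) give $P\leq2N$ vectors $g_p=A^{H+k_p}b_{i_p}$ that positively span $\cV$. Here $0\leq k_p<K_+$, and $b_i$ is the $i$th column of $B$. Write $-\sum_pg_p=\sum_pc_pg_p$ with $c_p\geq0$. The vectors $v_p=(1+c_p)g_p$ span $\cV$ and sum to zero.

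Identify $\cV$ with $\R^n$, and let $M$ be the restriction of $A$ to $\cV$. By Lemma~\ref{lem:peel}(a), $n-\rank M<N/H$. Lemma~\ref{lem:spread} therefore gives a set $\mathcal{J}$, and we put
\begin{equation}
\cS_t=\{i_p:(p,j)\in\mathcal{J},\ H+k_p+j=t\}.
\end{equation}
Each $M^jv_p$ is a positive multiple of $A^{H+k_p+j}b_{i_p}$, and $H\leq H+k_p+j<K_++5H$. This proves~\eqref{eq:tail}.

By (iii) and Lemma~\ref{lem:peel}(b),(c), we have $\sum_{t<H}A^tB\,\oms+\cV=\R^N$. Together with~\eqref{eq:tail}, this gives $K_s\leq K_++5H$, and~\eqref{eq:main} follows.

\emph{Proof of~\eqref{eq:minpoly}.}
Put $r=\lceil N/s\rceil-1=\lfloor(N-1)/s\rfloor\geq1$. Let $\nu$ be the multiplicity of zero as a root of the minimal polynomial of $A$. Now let $\cV=\range A^\nu$, $B'=A^\nu B$ and $T=K_++2(q-\nu)r$. We show that
\begin{equation}
\mathcal{R}\triangleq\sum_{t<T}A^tB'\,\oms
\end{equation}
equals $\cV$, using the nearest-point argument of~\cite{Bar}. We may assume $\cV\neq\{0\}$. The restriction of $A$ to $\cV$ is then nonsingular, and its minimal polynomial has degree $q-\nu$.

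The set $\mathcal{R}\subseteq\cV$ is a finite union of polyhedral cones, so it is closed. Suppose that $x\in\cV\setminus\mathcal{R}$. Let $y\in\mathcal{R}$ be nearest to $x$, and put $z=x-y\neq0$. By Theorem~\ref{thm:convex}(b), $y$ is a positive combination of linearly independent columns, with at most $s$ taken from each $A^tB'$. Each coefficient can be varied in both directions within $\mathcal{R}$. Hence these columns are orthogonal to $z$, and there are at most $N-1$ of them.

Let $\cE$ be the set of $t$ for which $s$ columns of $A^tB'$ are used. Then $|\cE|\leq r$. For $t<T$ outside $\cE$, adding a positive multiple of any column of $A^tB'$ to $y$ gives a point of $\mathcal{R}$. So $z\tr A^tB'\leq0$ for all such $t$. This contradicts Lemma~\ref{lem:erase}, which applies on $\cV$ by Lemma~\ref{lem:peel}(a).

Thus $\mathcal{R}=\cV$. Lemma~\ref{lem:peel}(b),(c) with $H=\nu$ now gives $K_s\leq\nu+T\leq K_++2qr$.
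\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:peel}}\label{app:peel}
The first claim of (a) follows on applying $A^H$ to the identity that defines $K_+$. Next, $A$ maps $\range A^t/\range A^{t+1}$ onto $\range A^{t+1}/\range A^{t+2}$. So the dimensions of these quotients do not increase with $t$. Their sum over $0\leq t\leq H$ is at most $N$, which gives the second claim.

Columns of positive lag vanish in the $d$-dimensional space $\R^N/\range A$. Since $K_+<\infty$, the images of the columns of $B$ positively span this space. Theorem~\ref{thm:convex}(b) then gives (b).

For (c), the hypothesis gives $\range A^t=A^t\mathcal{X}+\range A^{t+1}$. We apply this for $t=0,\ldots,H-1$.
\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:spread}}\label{app:spread}
We first recall the $\ell_1$ \emph{Lewis weights}~\cite{Lew,CP}. For any finite family $(a_\alpha)_{\alpha\in\cI}$ that spans $\R^n$, there are unique numbers $w_\alpha\geq0$, zero exactly when $a_\alpha=0$, such that
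\begin{equation}\label{eq:lewis}
w_\alpha^2=a_\alpha\tr G^{-1}a_\alpha,\qquad G=\sum_{\alpha:\,a_\alpha\neq0}\frac{a_\alpha a_\alpha\tr}{w_\alpha}.
\end{equation}
By the Cauchy--Schwarz inequality, $w_\alpha^2$ is the least constant for which
\begin{equation}\label{eq:least}
(z\tr a_\alpha)^2\leq w_\alpha^2\,z\tr Gz\qquad\text{for all }z\in\R^n.
\end{equation}
We need three more lemmas.

\begin{lemma}\label{lem:compare}
Let $(a_\alpha)_{\alpha\in\cI}$ and $(a'_\alpha)_{\alpha\in\cI'}$ be finite spanning families in $\R^n$, with Lewis weights $w$ and $w'$, and let $\cI'\subseteq\cI$. Suppose that $a_\alpha=c_\alpha Fa'_\alpha$ for $\alpha\in\cI'$, where $c_\alpha\geq1$ and the matrix $F$ may be singular. Then $w_\alpha\leq c_\alpha^2w'_\alpha$ for $\alpha\in\cI'$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:compare}.
\end{IEEEproof}

\begin{lemma}\label{lem:delay}
Let $h\geq1$. For $0\leq i<2^h$, let $\mu_i:\Z\to[0,\infty)$ be finitely supported, with $\sum_k\mu_i(k)\leq1$. Then there are $L\leq2^{h+1}$ and a nondecreasing surjection $\pi:\{0,\ldots,L-1\}\to\{0,\ldots,2^h-1\}$ such that
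\begin{equation}\label{eq:delay}
\sum_{j=0}^{L-1}\mu_{\pi(j)}(t-j)\leq6h^3\qquad\text{for all }t\in\Z.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:delay}.
\end{IEEEproof}

\begin{lemma}\label{lem:sample}
Let a finite family $(a_\alpha)_{\alpha\in\cI}$ span $\R^n$ and sum to zero. Let $\cI$ be partitioned into classes, each of total Lewis weight at most $\Lambda$. If $s\geq81\Lambda\ln(2|\cI|)$, then some subfamily with at most $s$ members from each class positively spans $\R^n$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:sample}.
\end{IEEEproof}

For a real sequence $\psi=(\psi_0,\ldots,\psi_{L-1})$, consider the family
\begin{equation}\label{eq:family}
e^{-\psi_j}M^jv_p,\qquad1\leq p\leq P,\quad0\leq j<L.
\end{equation}
It sums to zero, and its members with $j=0$ span $\R^n$. Denote its Lewis weights by $w^\psi_{p,j}$. We seek a sequence for which Lemma~\ref{lem:sample} applies to the classes $\{(p,j):k_p+j=t\}$.

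The following \emph{shift rule} compares two sequences. Let $\psi$ and $\phi$ have lengths $L$ and $L'$, and let $\tau$ be an integer with $0\leq\tau\leq L'-L$. If $i$ maximizes $\phi_{\tau+i'}-\psi_{i'}$ over $0\leq i'<L$, then
\begin{equation}\label{eq:shift}
w^\phi_{p,\tau+i}\leq w^\psi_{p,i}\qquad\text{for every }p.
\end{equation}
To see this, let $\kappa$ be the maximum. Identify the index $(p,i')$ of the family for $\psi$ with the index $(p,\tau+i')$ of the family for $\phi$. Then Lemma~\ref{lem:compare} applies with $F=e^{-\kappa}M^\tau$ and $c_{p,i'}=\exp(\kappa-\phi_{\tau+i'}+\psi_{i'})\geq1$, and $c_{p,i}=1$.

A sequence is \emph{convex} if its second differences are nonnegative. A \emph{corner} of a convex sequence is its first index, its last index, or an index at which the second difference is positive. Put $\rho=n-\rank M$ and $\delta=2N/H$. By hypothesis,
\begin{equation}\label{eq:gap}
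\delta>\rho+n/H.
\end{equation}

\emph{Step 1: There is a convex $\psi$ of length $H$ with $\sum_pw^\psi_{p,j}\leq\delta$ at every corner $j$.}
We minimize
\begin{equation}
\Phi(X,\psi)=\sum_{p,j}y_{p,j}-\ln|\det X|+\delta\sum_j\psi_j,\qquad y_{p,j}\triangleq e^{-\psi_j}\|XM^jv_p\|,
\end{equation}
over nonsingular $X\in\R^{n\times n}$ and convex sequences $\psi\geq0$ of length $H$.

We first check that the minimum is attained. Fix $u\in\{0,\ldots,H-1\}$ and choose a basis of $\range M^u$ among the vectors $M^uv_p$. For $j=u-1,\ldots,0$, extend it to a basis of $\range M^j$ by vectors $M^jv_p$. Each extension adds $\rank M^j-\rank M^{j+1}\leq\rho$ vectors. Let $\mathcal{B}_u$ be the set of pairs $(p,j)$ in the resulting basis of $\R^n$. Hadamard's inequality and the bound $\ln y\leq y/2$ give
\begin{equation}
-\ln|\det X|\geq c-\sum_{(p,j)\in\mathcal{B}_u}(\ln y_{p,j}+\psi_j)
\geq c-\frac12\sum_{p,j}y_{p,j}-\rho\sum_j\psi_j-n\psi_u,
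\end{equation}
where $c$ does not depend on $X$, $\psi$ or $u$. Averaging over $u$ yields
\begin{equation}
\Phi(X,\psi)\geq c+\frac12\sum_{p,j}y_{p,j}+\Big(\delta-\rho-\frac nH\Big)\sum_j\psi_j.
\end{equation}
By~\eqref{eq:gap}, $\psi$ and the numbers $y_{p,0}$ are bounded on each sublevel set of $\Phi$. Since the $v_p$ span $\R^n$, so is $X$. Also, $-\ln|\det X|\leq\Phi$ keeps $\det X$ away from zero. The sublevel sets are therefore compact, and a minimizer $(X,\psi)$ exists.

Replace $X$ by $(I+\varepsilon Y)X$, with $Y$ arbitrary, and differentiate at $\varepsilon=0$. This gives $\sum_a(Xa)(Xa)\tr/\|Xa\|=I$, where $a$ runs over the nonzero members of~\eqref{eq:family}. Hence the numbers $\|Xa\|$ satisfy~\eqref{eq:lewis} with $G=(X\tr X)^{-1}$. In other words, $y_{p,j}=w^\psi_{p,j}$.

At a corner $j$, a small increase of $\psi_j$ alone keeps $\psi$ convex and nonnegative. So $0\leq\partial\Phi/\partial\psi_j=\delta-\sum_pw^\psi_{p,j}$, as claimed.

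\emph{Step 2: There is a convex $\phi$ of length $2H-1$ with $\sum_pw^\phi_{p,j}\leq\delta$ at every index $j$.}
Extend $\psi$ to $[0,H-1]$ by linear interpolation, and put $\phi_j=2\psi(j/2)$ for $0\leq j\leq2H-2$. This sequence is convex.

Given $j$, choose consecutive corners $i_1<i_2$ of $\psi$ with $i_1\leq j/2\leq i_2$. Let $i=i_1$ if $j\leq i_1+i_2$, and let $i=i_2$ otherwise. In both cases, $\tau=j-i$ lies in $[i_1,i_2]\subseteq[0,H-1]$. By convexity,
\begin{equation}
\phi_{\tau+i'}-\psi_{i'}\leq\psi_\tau\qquad(0\leq i'<H).
\end{equation}
Equality holds at $i'=i$, because $\psi$ is affine on $[i_1,i_2]$. The shift rule gives $w^\phi_{p,j}\leq w^\psi_{p,i}$ for every $p$. Since $i$ is a corner, Step~1 proves the claim.

\emph{Step 3: Stretching $\phi$ does not increase the weights.}
Let $\pi:\{0,\ldots,L-1\}\to\{0,\ldots,2H-2\}$ be any nondecreasing surjection. Put $g_i=\phi_i-\phi_{i-1}$ for $i\geq1$ and $g_0=g_1$, so that $g$ is nondecreasing. Define a sequence $\chi$ of length $L$ by $\chi_0=0$ and $\chi_j=\chi_{j-1}+g_{\pi(j)}$. We claim that
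\begin{equation}\label{eq:stretch}
w^\chi_{p,j}\leq w^\phi_{p,\pi(j)}\qquad\text{for all }p,j.
\end{equation}

Fix $j$, and put $i=\pi(j)$ and $\tau=j-i$. The increments of $\pi$ are $0$ or $1$. Therefore $0\leq\tau\leq L-(2H-1)$. For the same reason, $\pi(\tau+i')\geq i'$ when $i'\leq i$, and $\pi(\tau+i')\leq i'$ when $i'\geq i$. The increment of $\chi_{\tau+i'}-\phi_{i'}$ from $i'-1$ to $i'$ is $g_{\pi(\tau+i')}-g_{i'}$. It is thus nonnegative for $i'\leq i$ and nonpositive for $i'>i$. So the maximum is at $i$, and the shift rule gives~\eqref{eq:stretch}.

\emph{Step 4: Choosing the stretch and sampling.}
Define
\begin{equation}
\mu_i(k)=\frac1\delta\sum_{p:\,k_p=k}w^\phi_{p,i}\quad(0\leq i\leq2H-2),\qquad\mu_{2H-1}=0.
\end{equation}
By Step~2, these $2^h$ functions satisfy the hypothesis of Lemma~\ref{lem:delay}. Take the map $\pi$ from that lemma and delete the final positions, which are mapped to $2H-1$. This leaves a map as in Step~3 that satisfies~\eqref{eq:delay} and has $L\leq4H$. For the corresponding $\chi$ and every $t$, inequality~\eqref{eq:stretch} gives
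\begin{equation}
\sum_{(p,j):\,k_p+j=t}w^\chi_{p,j}\leq\delta\sum_{j<L}\mu_{\pi(j)}(t-j)\leq\frac{12Nh^3}{H}\triangleq\Lambda.
\end{equation}
The family~\eqref{eq:family} for $\chi$ has at most $8NH$ members, and~\eqref{eq:budget} says that $s\geq81\Lambda\ln(16NH)$. Lemma~\ref{lem:sample} now gives the set $\mathcal{J}$, since the positive factors $e^{-\chi_j}$ do not affect positive spanning.
\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:erase}}\label{app:erase}
Suppose the conclusion fails. By Theorem~\ref{thm:convex}(a), some $z\neq0$ has $z\tr M^tB'\leq0$ for all $0\leq t<K+2q'r$ outside $\cE$. The vectors $z_j=(M\tr)^jz$, $0\leq j\leq2q'r$, are nonzero and span a space $\mathcal{U}$ of dimension at most $q'$. Define
\begin{equation}
\mathcal{C}_k=\pos\{z_j:0\leq j\leq2q'r,\ j+k\notin\cE\},\qquad0\leq k<K.
\end{equation}
Every $y\in\mathcal{C}_k$ satisfies $y\tr M^kB'\leq0$. By the hypothesis, the intersection of all these cones is therefore $\{0\}$.

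We now use the standard Helly argument for cones. Write each $\mathcal{C}_k$ as a finite intersection of half-spaces $\{y\in\mathcal{U}:g\tr y\leq0\}$ with $g\in\mathcal{U}$. By Theorem~\ref{thm:convex}(a), all these normals $g$ together positively span $\mathcal{U}$. By Theorem~\ref{thm:convex}(c), at most $2q'$ of them already do. Hence some collection of at most $2q'$ cones meets only in $0$.

However, each cone omits at most $r$ of the $2q'r+1$ indices $j$. So some $z_j\neq0$ lies in every cone of this collection, a contradiction.
\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:compare}}\label{app:compare}
The claim is trivial for indices with $a_\alpha=0$. If there are other indices in $\cI'$, let $\gamma>0$ be the maximum of $w_\alpha/(c_\alpha^2w'_\alpha)$ over them. Let $G$ and $G'$ be the matrices in~\eqref{eq:lewis} for the two families. Since $a_\alpha=0$ implies $Fa'_\alpha=0$,
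\begin{equation}
G\succeq\sum_{\alpha\in\cI':\,a_\alpha\neq0}\frac{c_\alpha^2(Fa'_\alpha)(Fa'_\alpha)\tr}{w_\alpha}\succeq\frac1\gamma FG'F\tr.
\end{equation}
Apply~\eqref{eq:least} for the primed family to the vector $F\tr z$. For $\alpha\in\cI'$ and all $z$, we get
\begin{equation}
(z\tr a_\alpha)^2\leq(c_\alpha w'_\alpha)^2\,z\tr FG'F\tr z\leq\gamma(c_\alpha w'_\alpha)^2\,z\tr Gz.
\end{equation}
Thus $w_\alpha^2\leq\gamma(c_\alpha w'_\alpha)^2\leq\gamma(c_\alpha^2w'_\alpha)^2$. At a maximizing index, this reads $\gamma^2\leq\gamma$. Hence $\gamma\leq1$.
\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:delay}}\label{app:delay}
The \emph{load} of a word $(i_0,\ldots,i_{L-1})$ is the function $f(t)=\sum_j\mu_{i_j}(t-j)$. Put $\varepsilon=1/(6h^2)$ and
\begin{equation}
Z(f)=\sum_{t\in\Z}\big((1+\varepsilon)^{f(t)}-1\big).
\end{equation}
By convexity, $(1+\varepsilon)^x-1\leq\varepsilon x$ for $0\leq x\leq1$.

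We prove the following by induction on $a=0,\ldots,h$. For every block of $2^a$ consecutive indices, there is a nondecreasing word whose letters are exactly these indices, and whose length $L$ and load $f$ satisfy
\begin{equation}\label{eq:induct}
L\leq2^a(1+a/h),\qquad Z(f)\leq\varepsilon2^a(1+2a/h).
\end{equation}
For $a=0$, the one-letter word works.

For $a\geq1$, take such words $\omega'$ and $\omega''$ for the two halves of the block. Their loads have $Z$-value at most
\begin{equation}
Q\triangleq\varepsilon2^{a-1}\big(1+2(a-1)/h\big)\leq3\varepsilon2^{a-1}.
\end{equation}
Let $D=\lceil2^a/h\rceil$. For $0\leq r<D$, let $\omega_r$ consist of $\omega'$, then $r$ more copies of the last letter of $\omega'$, and then $\omega''$. Since $D-1\leq2^a/h$, each $\omega_r$ obeys the length bound in~\eqref{eq:induct}.

Let $f'$ be the load of $\omega'$ followed by $D-1$ copies of its last letter. These copies contribute distinct translates of a single $\mu_i$. So they add at most $1$ to the load at each point, and at most $D-1$ in total. Hence
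\begin{equation}
Z(f')\leq(1+\varepsilon)Q+\varepsilon2^a/h\leq\tfrac{11}2\,\varepsilon2^{a-1}.
\end{equation}
Let $f''$ be the load of $\omega''$, and let $L'$ be the length of $\omega'$. The load $f_r$ of $\omega_r$ satisfies $f_r(t)\leq f'(t)+f''(t-L'-r)$. We use the identity $xy-1=(x-1)+(y-1)+(x-1)(y-1)$. The product terms, summed over $t$ and over all integers $r$, total $Z(f')Z(f'')$. Therefore
\begin{align}
\frac1D\sum_{r=0}^{D-1}Z(f_r)&\leq Z(f')+Z(f'')+\frac{Z(f')Z(f'')}{D}\notag\\
&\leq2Q+\varepsilon2^a\Big(\frac{3\varepsilon}2+\frac1h+\frac{33\varepsilon h}8\Big)\leq2Q+\varepsilon2^a\,\frac2h.
\end{align}
The last expression equals $\varepsilon2^a(1+2a/h)$. So some $\omega_r$ satisfies~\eqref{eq:induct}, and the induction is complete.

For $a=h$, we obtain a word of length at most $2^{h+1}$, which defines $\pi$. Since $1+\varepsilon\geq2^\varepsilon$, its load satisfies
\begin{equation}
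2^{\varepsilon f(t)}\leq1+Z(f)\leq1+3\varepsilon2^h\leq2^h.
\end{equation}
Thus $f(t)\leq h/\varepsilon=6h^3$ for all $t$.
\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:sample}}\label{app:sample}
We adapt the argument of~\cite{CP,MMR} so that each class is sampled separately. Discard the zero vectors and apply $G^{-1/2}$. By~\eqref{eq:lewis}, we may then assume that
\begin{equation}\label{eq:iso}
a_\alpha=w_\alpha y_\alpha,\qquad\|y_\alpha\|=1,\qquad\sum_\alpha w_\alpha y_\alpha y_\alpha\tr=I.
\end{equation}
Let $\mathcal{Z}=\{z:\sum_\alpha|z\tr a_\alpha|=1\}$, which is the unit sphere of a norm. Since the family sums to zero, $\sum_\alpha(z\tr a_\alpha)_+=1/2$ on $\mathcal{Z}$.

Put $\eta=\Lambda/s$. We make $s$ draws from each class, all independent. A draw returns $\eta y_\alpha$ with probability $w_\alpha/\Lambda$ for each $\alpha$ in the class, and it returns $0$ otherwise. Denote the draws by $Y_l$. For any function $g$ with $g(0)=0$,
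\begin{equation}\label{eq:mean}
\sum_l\E\,g(Y_l)=\sum_\alpha\frac{w_\alpha}{\eta}\,g(\eta y_\alpha).
\end{equation}
In particular, $\E\sum_l(z\tr Y_l)_+=1/2$ on $\mathcal{Z}$. Define
\begin{equation}
\Gamma=\sup_{z\in\mathcal{Z}}\Big(\frac12-\sum_l(z\tr Y_l)_+\Big).
\end{equation}

Let $\xi_l$ be independent uniform signs, independent of the draws, and put $S=\sum_l\xi_lY_l$. The contraction principle~\cite[Sec.~4.2]{LT} states that $\E\sup_x\sum_l\xi_l\varphi(x_l)\leq\E\sup_x\sum_l\xi_lx_l$ when $x$ ranges over a bounded set and $\varphi$ is $1$-Lipschitz with $\varphi(0)=0$. Symmetrization with an independent copy of the draws, followed by this principle, gives
\begin{equation}\label{eq:sym}
\E\,\Gamma\leq2\,\E\sup_{z\in\mathcal{Z}}\sum_l\xi_l(z\tr Y_l)_+\leq2\,\E\sup_{z\in\mathcal{Z}}z\tr S\leq2\,\E\max_\alpha|y_\alpha\tr S|.
\end{equation}
The last step uses $z\tr S=\sum_\alpha(z\tr a_\alpha)(y_\alpha\tr S)$, which follows from~\eqref{eq:iso}.

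Let $y$ be a unit vector. We have $|y\tr Y_l|\leq\eta$, and $\cosh x\leq1+x^2$ for $|x|\leq1$. So~\eqref{eq:iso} and~\eqref{eq:mean} give
\begin{equation}
\E\exp\Big(\frac{y\tr S}{9\eta}\Big)=\prod_l\E\cosh\Big(\frac{y\tr Y_l}{9\eta}\Big)\leq\exp\Big(\sum_l\frac{\E(y\tr Y_l)^2}{81\eta^2}\Big)=\exp\Big(\frac1{81\eta}\Big).
\end{equation}
We sum this over the vectors $y=\pm y_\alpha$ and apply Jensen's inequality to obtain
\begin{equation}
\E\max_\alpha|y_\alpha\tr S|\leq9\eta\ln(2|\cI|)+\frac19\leq\frac29.
\end{equation}
By~\eqref{eq:sym}, $\E\,\Gamma\leq4/9$, so some outcome has $\Gamma<1/2$. For this outcome, every $z\neq0$ has $z\tr Y_l>0$ for some $l$. By Theorem~\ref{thm:convex}(a), the drawn vectors positively span $\R^n$.
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
Suppose that a fixed $s$-sparse schedule exists. Then $K_+<\infty$, so (i) and (ii) hold. All columns of positive lag lie in $\range A$. Hence $\pos\{B_{\cS_0}\}+\range A=\R^N$, and $s\geq\sigma$.

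Conversely, assume (i), (ii) and $s\geq\sigma$. If $s\geq2N$, then $\Kfix=K_+$ by Theorem~\ref{thm:convex}(c). Otherwise, take $H$ and the sets $\cS_t$ with $t\geq H$ from~\eqref{eq:tail}. For every $t<H$, let $\cS_t=\cS$, where $\cS$ attains the minimum that defines $\sigma$. By Lemma~\ref{lem:peel}(c) with $\mathcal{X}=\pos\{B_{\cS}\}$, these sets form a fixed $s$-sparse schedule. Its length is $K_++5H\leq K_++\Delta(N,s)$.

Finally, if $d=0$, the empty set gives $\sigma=0$. If $d\geq1$ and (i) and (ii) hold, the images of the columns of $B$ positively span $\R^N/\range A$, as in Appendix~\ref{app:peel}. The number $\sigma$ is the least size of a positively spanning subset of these images. Theorem~\ref{thm:convex}(c) gives $d+1\leq\sigma\leq2d$.
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $R$ be the planar rotation through $\theta=\pi/(K-3/2)$, and let $b=(1,0)\tr$. We have $\theta<\pi$ and $(K-2)\theta<\pi<(K-1)\theta<2\pi$. So $b,Rb,\ldots,R^{K-1}b$ positively span $\R^2$, while the first $K-1$ of these vectors have nonnegative second coordinates.

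Let $(A,B)$ be the direct sum of $\lfloor N/2\rfloor$ copies of $(R,b)$, together with the scalar system $(-1,1)$ if $N$ is odd. Then $A$ is nonsingular, $q\leq3$ and $K_+=K$. In particular, (i)--(iii) hold.

Start from zero, and take a target whose second coordinate is negative in every planar block. Each of the $\lfloor N/2\rfloor$ corresponding inputs must be active at some lag $t\geq K-1$. Hence $s(K_s-K+1)\geq\lfloor N/2\rfloor$, which is the first claim.

For $(-I,I)$, we have $d=0$, $q=1$ and $K_+=2$. To reach $(-1,\ldots,-1)\tr$ from zero, each of the $N$ inputs must be active at an odd lag. So $s\lfloor K_s/2\rfloor\geq N$, that is, $K_s\geq2\lceil N/s\rceil$. This is the right-hand side of~\eqref{eq:minpoly}.
\hfill$\blacksquare$

\section{Proof of Corollary~\ref{cor:hard}}\label{app:hard}
We use the standard link between positive spanning and strong connectivity. Take a directed graph on the vertices $1,\ldots,N+1$. Let $e_1,\ldots,e_N$ be the coordinate vectors of $\R^N$, and put $e_{N+1}=0$. Let $B$ have the column $e_j-e_i$ for each arc $(i,j)$, and let $A=0$ and $s=N+1=d+1$. A fixed $s$-sparse schedule exists if and only if some set $\cS$ of at most $N+1$ columns positively spans $\R^N$.

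A nonzero $z$ with $z\tr B_{\cS}\leq0$, extended by $z_{N+1}=0$, is a nonconstant function on the vertices that does not increase along any arc of $\cS$. Such a function exists if and only if the spanning subgraph with arc set $\cS$ is not strongly connected. By Theorem~\ref{thm:convex}(a), a schedule therefore exists if and only if there is a strongly connected spanning subgraph with at most $N+1$ arcs. Such a subgraph is a directed Hamiltonian cycle, and deciding whether one exists is NP-complete~\cite{Karp}.
\hfill$\blacksquare$

\end{document}
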